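\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\dseq}{d^{\mathsf{seq}}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\eps}{\varepsilon}

\title{A Superlogarithmic Separation Between the Gapped and the Classical Scale-Sensitive Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask by what factor the classical scale-sensitive (fat-shattering) dimension can exceed the gapped dimension with gap $\alpha$ and tolerance $\beta$. Jia, Polyanskiy and Rakhlin bound this factor by a squared logarithm and give an example attaining one logarithm. We show that one logarithm is not enough: there are explicit classes of gapped dimension one whose classical dimension, at a constant scale, is $\Omega(\log^{12/11}(\alpha/\beta))$. We also prove that the factor is always $O(\log(1/\alpha)+\log^2(\alpha/\beta))$. For the sequential dimensions, in contrast, the worst-case factor is $\Theta(\log(1/\beta))$.
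\end{abstract}

\section{Introduction}

The scale-sensitive dimension $\vc(\cF,\alpha)$ of a real-valued class governs its covering numbers and its uniform laws of large numbers \cite{KS94,ABCH97,MV03}. Shattering in this sense requires functions to lie above or below a threshold, with no control on how far. The \emph{gapped} dimension $d(\cF,\alpha,\beta)$ adds such control: at each point, the functions must come within $\beta$ of one of two prescribed values that are $\alpha$ apart. The notion goes back to Anthony and Bartlett \cite{AB00}. Jia, Polyanskiy and Rakhlin \cite{JPR25} developed it, together with a sequential version, to prove regret lower bounds that hold for every bounded class.

In this paper, we examine the price of the added control. Building on \cite{AB00}, Proposition~3 of \cite{JPR25} states that
\begin{equation}\label{eq:known}
\vc(\cF,3(\alpha+\beta))=O\!\left(d(\cF,\alpha,\beta)\,\log^2\frac{d(\cF,\alpha,\beta)}{\beta}\right),
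\end{equation}
while Proposition~4 there gives a class with $d(\cF,\alpha,\beta)=1$ and $\vc(\cF,\alpha)\ge\lfloor\log_2(1/\alpha)\rfloor$. There are good reasons to expect a single logarithm to be the truth. It is the truth for classes with finitely many values if the two prescribed values only have to be distinct, as in the Natarajan dimension \cite{Nat89,BCHL95}. The sequential analogue of \eqref{eq:known} also has a single logarithm \cite[Proposition~7]{JPR25}.

We show that this expectation is false. For $0<2\beta<\alpha\le1/2$, let $\Gamma(\alpha,\beta)$ be the supremum of $\vc(\cF,\alpha)/d(\cF,\alpha,\beta)$ over $[-1,1]$-valued classes of finite, nonzero gapped dimension. We prove that
\begin{equation}\label{eq:main}
c\left(\log\frac1\alpha+\log^{12/11}\frac\alpha\beta\right)\le\Gamma(\alpha,\beta)\le C\left(\log\frac1\alpha+\log^{2}\frac\alpha\beta\right).
\end{equation}
The main result is the lower bound. It shows that the power of the logarithm in \eqref{eq:known} cannot be taken below $12/11$, whatever constant replaces the $3$. We know of no earlier example in which the ratio exceeds a constant multiple of $\log(1/\beta)$. We do not determine the optimal exponent, which lies between $12/11$ and $2$.

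Let us describe the construction on a domain of $n$ points. We take one function for each $z\in\FF^n$. Its sign at $x$ records the bit $z(x)$, and its low-order digits record a label $\lambda_x(z)$ of about $\log(\alpha/\beta)$ bits. Suppose that for all $x\ne y$ there are maps $\varphi,\psi$ with
\begin{equation}\label{eq:split}
z(x)\,z(y)=\varphi(\lambda_x(z))+\psi(\lambda_y(z))\pmod 2\qquad\text{for every } z.
\end{equation}
Then no two points are shattered in the gapped sense. Indeed, over the four corners of a shattered square, the left side sums to $1$ and the right side sums to $0$. The label $\lambda_x(z)=z$ satisfies \eqref{eq:split} with $n$ bits, and gives the known logarithmic example. Our task is to satisfy all of these roughly $n^2$ constraints with labels of only $n^{11/12}$ bits.

We briefly discuss related work and the origin of the ingredients. Aiyer et al.\ \cite{AMM26} show that sup-norm entropy can be of order $\log^{2-o(1)}n$ when the classical dimension is bounded. Alon et al.\ \cite{AHMW26}, using \cite{Pab26}, prove a tight log-squared bound for approximate covers of partial classes. These examples have large covers but small classical dimension, whereas we need a large shattered set. Relation \eqref{eq:split} is the Popescu--Rohrlich correlation \cite{PR94}, and the four-term argument is the usual proof that it has no local model \cite{CHSH69}. Encoding data in a low-degree polynomial and revealing its values near a point is a device from private information retrieval \cite{BIK05,WY07}. Dividing an expansion between two parties according to degree appears in \cite{BGKL03,CLP17}. Making many unwanted terms fall into one small subspace is the idea of interference alignment \cite{CJ08}. Our upper bounds refine counting arguments from \cite{ABCH97,MV03,RST15,JPR25}.

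\paragraph{Organization} Section~\ref{sec:integer} constructs the labels, and Section~\ref{sec:real} turns them into a real-valued class. Section~\ref{sec:compare} gives the upper bound in \eqref{eq:main}, and Section~\ref{sec:offset} draws a consequence for offset Rademacher complexity. Section~\ref{sec:seq} treats the sequential dimensions. Longer proofs are in the appendices.

\paragraph{Notation} Logarithms are to base $2$, and $H$ is the binary entropy function. We write $[M]=\{1,\dots,M\}$ and $\binom m{\le t}=\sum_{i\le t}\binom mi$, and $\binom{[m]}t$ is the family of $t$-element subsets of $[m]$. Subsets of $[m]$ are identified with their indicator vectors in $\FF^m$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Except where the scale is quantified explicitly, we assume $0<2\beta<\alpha\le1/2$.

\section{Non-Sequential Gapped Dimensions}\label{sec:nonseq}

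\subsection{Integer-Valued Functions}\label{sec:integer}

We begin with the combinatorial object behind \eqref{eq:split}.

\begin{definition}[Splitting Labeling]\label{def:split}
Let $\cX$ be a finite set. A family of maps $\lambda_x:\FF^{\cX}\to[M]$, $x\in\cX$, is a splitting $M$-labeling if for all distinct $x,y\in\cX$ there exist $\varphi,\psi:[M]\to\FF$ such that \eqref{eq:split} holds for every $z\in\FF^\cX$.
\end{definition}

Short labels come from a discrete product rule. For $a,g:\FF\to\FF$, with $\partial a=a(0)+a(1)$,
\[
a(u)\,\partial g=\partial a\cdot g(u)+\bigl[a(0)g(1)+a(1)g(0)\bigr].
\]
The first term on the right evaluates $g$ only at $u$, and the second does not depend on $u$. Applying this rule in $t$ coordinates produces $2^t$ terms. Each of them either evaluates $g$ only close to $u$, or ignores most of those $t$ coordinates of $u$. The next lemma makes this precise.

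\begin{lemma}\label{lem:product}
Fix integers $0\le s<t\le m$. For $b\in\FF^{\binom{[m]}t}$ let $g_b(u)=\sum_{v}b_v\prod_{i\in v}u_i$. For every $a:\FF^m\to\FF$, every $b$, and every $v\in\binom{[m]}t$, there is a decomposition
\[
a(u)\,b_v=A^{a,b}_v(u)+B^{a,b}_v(u),\qquad u\in\FF^m,
\]
with the following properties:
\begin{enumerate}
\item $A^{a,b}_v(u)$ is determined by $u$, $v$, the values of $a$ within Hamming distance $t$ of $u$, and the values of $g_b$ within Hamming distance $t-s$ of $u$.
\item The function $B^{a,b}_v$ lies in a linear space $\mathcal L_v$ of dimension $2^{m-t}\binom t{\le s}$ that does not depend on $a$ or $b$.
\end{enumerate}
\end{lemma}

Both properties give a saving. For $t<m/2$, the ball of radius $t-s$ is much smaller than the length $\binom mt$ of $b$. For $s<t/2$, the dimension of $\mathcal L_v$ is much smaller than the length $2^m$ of $a$. Balancing the two savings gives the following.

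\begin{proposition}\label{prop:labels}
For every integer $M\ge2$ there is a nonempty set $\cX$ with $|\cX|\ge c\log^{12/11}M$ that has a splitting $M$-labeling.
\end{proposition}

Lemma~\ref{lem:product} and Proposition~\ref{prop:labels} are proved in Appendix~\ref{app:labels}.

\subsection{Real-Valued Functions}\label{sec:real}

We use the conventions of \cite{JPR25}, with the usual distance on $[-1,1]$.

\begin{definition}[Classical and Gapped Dimensions]\label{def:dims}
Let $\cF\subseteq\{f:\cX\to[-1,1]\}$.
\begin{enumerate}
\item $\vc(\cF,\alpha)$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and numbers $s_t\in[-1,1]$ such that every $\eps\in\{-1,1\}^n$ has some $f\in\cF$ with $\eps_t(f(x_t)-s_t)\ge\alpha/2$ for all $t$.
\item $d(\cF,\alpha,\beta)$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and numbers $s_t[-1],s_t[1]\in[-1,1]$ with $|s_t[1]-s_t[-1]|\ge\alpha$ such that every $\eps\in\{-1,1\}^n$ has some $f\in\cF$ with $|f(x_t)-s_t[\eps_t]|\le\beta$ for all $t$.
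\end{enumerate}
\end{definition}

The following is our main result.

\begin{theorem}\label{thm:lower}
For all $0<2\beta<\alpha\le1/2$ and every integer $D\ge1$, there is a finite class $\cF$ on a finite set $\cX$ such that $1-\alpha\le|f(x)|\le1$ for all $f$ and $x$, every sign pattern on $\cX$ is realized, and
\[
d(\cF,\alpha,\beta)=D,\qquad \vc(\cF,2-2\alpha)=|\cX|\ge c\,D\log^{12/11}\frac\alpha\beta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The classical dimension here is measured at a scale of at least $1$, however small $\alpha$ is. Hence the separation survives any fixed ratio between the two scales.

Because the example shatters its whole domain, it also has large entropy in the weakest of the usual norms.

\begin{corollary}\label{cor:entropy}
Let $\cF$ be the class in Theorem~\ref{thm:lower}. Every cover $\mathcal V$ of $\cF$ at radius $1/8$ in the norm $|\cX|^{-1}\sum_x|f(x)|$ satisfies $\log|\mathcal V|\ge c\,D\log^{12/11}(\alpha/\beta)$.
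\end{corollary}
\begin{proof}
A function within $1/8$ of a center disagrees with it in sign on at most $|\cX|/4$ points. So each center accounts for at most $2^{H(1/4)|\cX|}$ of the $2^{|\cX|}$ sign patterns, and $H(1/4)<1$.
\end{proof}

Thus the single-logarithm entropy bound of Mendelson and Vershynin \cite{MV03} has no gapped analogue of the form $d(\cF,\alpha,\beta)\log(1/\beta)$, even for $\ell_1$ covers at a constant radius.

\subsection{Comparison to Scale-Sensitive Dimension}\label{sec:compare}

In Theorem~\ref{thm:lower} the extra loss is driven by the ratio $\alpha/\beta$. The next result shows that it has no other source. It also removes from \eqref{eq:known} the change of scale and the dimension inside the logarithm.

\begin{theorem}\label{thm:upper}
For every $\cF\subseteq\{f:\cX\to[-1,1]\}$ and all $0<2\beta<\alpha\le1/2$,
\[
\vc(\cF,\alpha)\le C\,d(\cF,\alpha,\beta)\left(\log\frac1\alpha+\log^2\frac\alpha\beta\right).
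\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For the term $\log(1/\alpha)$ we record a small variation of \cite[Proposition~4]{JPR25}.

\begin{proposition}\label{prop:onelog}
There is a class with $d(\cF,\alpha,\beta)=1$ and $\vc(\cF,1)\ge\frac14\log(1/\beta)$ in which any two distinct functions differ by more than $2\beta$ at every point.
\end{proposition}
\begin{proof}
Let $n=\lfloor\log\lceil1/(4\beta)\rceil\rfloor$, so that $n\ge\max\{1,\log(1/\beta)-3\}\ge\frac14\log(1/\beta)$. Choose numbers $a_\eps\in[1/2,1]$, $\eps\in\{-1,1\}^n$, that are pairwise more than $2\beta$ apart, and put $f^\eps(t)=\eps_ta_\eps$ for $t\in[n]$. This class shatters $[n]$ at scale $1$, and each single point is shattered in the gapped sense. A prescribed value at one point is within $\beta$ of at most one function. That function cannot be within $\beta$ of two $\alpha$-separated values at a second point.
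\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:onelog} prove \eqref{eq:main}, which has two regimes.

\begin{corollary}\label{cor:regimes}
If $\log(\alpha/\beta)=O(\log^{1/2}(1/\alpha))$, then $\Gamma(\alpha,\beta)=\Theta(\log(1/\beta))$. If $\log(\alpha/\beta)/\log^{11/12}(1/\alpha)\to\infty$, then $\Gamma(\alpha,\beta)/\log(1/\beta)\to\infty$.
\end{corollary}

In particular, one logarithm is exactly right for $\beta=\alpha/20$, and it is not enough for $\beta=\alpha^2$.

\subsection{Offset Rademacher Complexity and Transductive Regression}\label{sec:offset}

With independent uniform signs $\eps_t$, let
\[
\mathcal R_n(\cF)=\sup_{x_{1:n}\in\cX^n}\ \sup_{\mu_{1:n}\in[-1,1]^n}\mathbb E\,\sup_{f\in\cF}\sum_{t=1}^n\Bigl(2\eps_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2\Bigr).
\]
By \cite[Lemma~2]{JPR25}, $\mathcal R_n(\cF)$ is a lower bound on the minimax regret of $n$-round transductive square-loss regression with outcomes in $[-2,2]$. The proof of \cite[Theorem~1]{JPR25} in turn bounds $\mathcal R_n(\cF)$ from below through the quantity
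\[
\Delta_n(\cF)=\sup_{\alpha>0}\ \min\bigl\{d(\cF,\alpha,\alpha/(40n)),\ n\alpha^2\bigr\}.
\]
For $\alpha\ge n^{-1/2}$, this tolerance falls in the second regime of Corollary~\ref{cor:regimes}. As a result, $\Delta_n$ can underestimate the regret by more than a logarithmic factor.

\begin{corollary}\label{cor:offset}
For every $n\ge4$ there is a class with $\Delta_n(\cF)\le1$ and $\mathcal R_n(\cF)\ge c\log^{12/11}n$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $D=1$, gap $\alpha_0=n^{-1/2}$ and tolerance $\beta_0=1/(20n)$. Add a point $x_0$ at which all functions vanish, which does not change $d(\cF,\alpha_0,\beta_0)$. If $\alpha<\alpha_0$, then $n\alpha^2<1$. If $\alpha_0\le\alpha\le2$, then $d(\cF,\alpha,\alpha/(40n))\le d(\cF,\alpha_0,\beta_0)=1$. If $\alpha>2$, the dimension is zero. Hence $\Delta_n(\cF)\le1$.

Now take $\mu_t=0$. List $N=\min\{|\cX|,n\}$ distinct points of the original domain $\cX$, followed by copies of $x_0$. For any signs, some function matches them on the first $N$ rounds. Since $2w-w^2\ge3/4$ on $[1/2,1]$, we get $\mathcal R_n(\cF)\ge3N/4$.
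\end{proof}

\section{Sequential Gapped Dimensions}\label{sec:seq}

The sequential dimensions $\sfat(\cF,\alpha)$ and $\dseq(\cF,\alpha,\beta)$ are obtained from the two parts of Definition~\ref{def:dims} by letting $x_t$, $s_t$ and $s_t[\pm1]$ depend on $\eps_1,\dots,\eps_{t-1}$; see \cite{RST15,JPR25}. The points and prescribed values then form binary trees of depth $n$. Since prescribed values in different subtrees need not agree, the obstruction \eqref{eq:split} no longer applies, and one logarithm is the exact answer for all $\alpha$ and $\beta$.

\begin{proposition}\label{prop:seq}
For every $\cF\subseteq\{f:\cX\to[-1,1]\}$ and all $0<2\beta<\alpha\le1/2$,
\[
\sfat(\cF,\alpha)\le C\,\dseq(\cF,\alpha,\beta)\log(1/\beta).
\]
The class in Proposition~\ref{prop:onelog} has $\dseq(\cF,\alpha,\beta)=1$ and $\sfat(\cF,\alpha)\ge\frac14\log(1/\beta)$.
\end{proposition}

This is a modest sharpening of \cite[Propositions~7 and~8]{JPR25}, proved in Appendix~\ref{app:seq}. Together with Theorem~\ref{thm:lower}, it shows that the sequential and non-sequential comparisons require different powers of the logarithm.

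\appendix

\section{Missing Proofs in Section~\ref{sec:nonseq}}

\subsection{Proofs of Lemma~\ref{lem:product} and Proposition~\ref{prop:labels}}\label{app:labels}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
All arithmetic is in $\FF$. For $f,g:\FF^m\to\FF$ and $S,T\subseteq[m]$, define
\[
\partial_Sf(u)=\sum_{R\subseteq S}f(u+R),\qquad W_T(f,g)(u)=\sum_{R\subseteq T}f(u+R)\,g\bigl(u+(T\setminus R)\bigr).
\]
For $i\in T$, flipping $u_i$ has the same effect as replacing the summation variable $R$ by $R\triangle\{i\}$. Hence
\begin{equation}\label{eq:invariant}
W_T(f,g)(u)\text{ does not depend on }(u_i)_{i\in T}.
\end{equation}

We claim that for all $a,g:\FF^m\to\FF$ and $v\subseteq[m]$,
\begin{equation}\label{eq:leibniz}
a(u)\,\partial_vg(u)=\sum_{S\subseteq v}W_{v\setminus S}(\partial_Sa,g)(u).
\end{equation}
Expanded, the right side is
\[
\sum_{S\subseteq v}\ \sum_{R\subseteq v\setminus S}\ \sum_{R'\subseteq S}a\bigl(u+(R\cup R')\bigr)\,g\bigl(u+(v\setminus(S\cup R))\bigr).
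\]
Put $I=R\cup R'$ and $K=v\setminus(S\cup R)$, which are disjoint subsets of $v$. Conversely, given disjoint $I,K\subseteq v$, each choice of $R\subseteq I$ gives exactly one admissible triple, namely $R'=I\setminus R$ and $S=v\setminus(K\cup R)$. So the term $a(u+I)g(u+K)$ occurs $2^{|I|}$ times. Only $I=\emptyset$ survives modulo $2$, and this proves \eqref{eq:leibniz}.

Now let $|v|=t$ and $g=g_b$. The operator $\partial_v$ annihilates every monomial that misses a variable in $v$, and it sends $\prod_{i\in v}u_i$ to $1$. All monomials of $g_b$ have degree $t$, so $\partial_vg_b(u)=b_v$ for every $u$. Set
\[
A^{a,b}_v=\sum_{S\subseteq v,\ |S|>s}W_{v\setminus S}(\partial_Sa,g_b),\qquad
B^{a,b}_v=\sum_{S\subseteq v,\ |S|\le s}W_{v\setminus S}(\partial_Sa,g_b).
\]
By \eqref{eq:leibniz}, these sum to $a(u)b_v$.

The term indexed by $S$ evaluates $a$ only at points $u+I$ with $I\subseteq v$, and $g_b$ only at points $u+K$ with $K\subseteq v\setminus S$. If $|S|>s$, then $|K|<t-s$. This gives the first property.

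By \eqref{eq:invariant}, the multilinear expansion of the term indexed by $S$ contains no variable from $v\setminus S$. Hence $B^{a,b}_v$ belongs to
\[
\mathcal L_v=\operatorname{span}\Bigl\{\prod_{i\in I}u_i:\ I\subseteq[m],\ |I\cap v|\le s\Bigr\},
\]
which has dimension $2^{m-t}\binom t{\le s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Fix $0\le s<t\le m$, and let $\cX=\FF^m$ and $J=\lceil2^m/\binom mt\rceil$. Fix an injection
\[
y\mapsto(j(y),v(y))\in[J]\times\tbinom{[m]}t,\qquad y\in\cX.
\]
We read each $z\in\FF^\cX$ in two ways. First, it is a function on the cube. Second, it is a list of coefficient vectors $b^1,\dots,b^J$, where $b^{j(y)}_{v(y)}=z(y)$ and all remaining entries are zero. The label $\lambda_x(z)$ consists of three items:
\begin{enumerate}
\item[(a)] the values of $z$ within distance $t$ of $x$;
\item[(b)] for each $j\in[J]$, the values of $g_{b^j}$ within distance $t-s$ of $x$;
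\item[(c)] the coordinates of $B^{z,b^{j(x)}}_{v(x)}$ in the monomial basis of $\mathcal L_{v(x)}$.
\end{enumerate}
For any $x,y\in\cX$, Lemma~\ref{lem:product} gives
\[
z(x)z(y)=z(x)\,b^{j(y)}_{v(y)}=A^{z,b^{j(y)}}_{v(y)}(x)+B^{z,b^{j(y)}}_{v(y)}(x).
\]
Once $x$ and $y$ are fixed, the first term is a function of items (a) and (b) of $\lambda_x(z)$, and the second is a function of item (c) of $\lambda_y(z)$. So \eqref{eq:split} holds. The number of bits in a label is
\[
\ell=\binom m{\le t}+J\binom m{\le t-s}+2^{m-t}\binom t{\le s}.
\]

Take $m=50r$, $t=15r$ and $s=3r$ for an integer $r\ge1$. We use the standard estimates $2^{NH(p)}/(N+1)\le\binom N{pN}\le\binom N{\le pN}\le2^{NH(p)}$ for $p\le1/2$ with $pN$ an integer. Since $J\le2\cdot2^m/\binom mt$, they give
\[
\ell\le2^{mH(0.3)}+2(m+1)\,2^{m(1-H(0.3)+H(0.24))}+2^{m(0.7+0.3H(0.2))}.
\]
Here $H(0.3)=0.88129\ldots$, $H(0.24)=0.79504\ldots$ and $H(0.2)=0.72192\ldots$. The three coefficients of $m$ in the exponents are $0.8812\ldots$, $0.9137\ldots$ and $0.91657\ldots$, and each is less than $11/12=0.91666\ldots$. Therefore there is an absolute $r_0$ such that $\ell\le2^{11m/12}$ whenever $r\ge r_0$.

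Given $M$, let $r$ be the largest integer with $2^{(11/12)50r}\le\log M$. If $r\ge r_0$, then $2^\ell\le M$, so the labels can be encoded in $[M]$. By the maximality of $r$, we have $|\cX|=2^{50r}>2^{-50}\log^{12/11}M$. If $r<r_0$, then $M$ is bounded by an absolute constant, and a one-point set suffices after decreasing $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
First let $D=1$. If $\alpha/\beta<36$, take a single point and the two functions $\pm1$. Otherwise let $M=\lfloor\alpha/(3\beta)\rfloor$, so that $M\ge\sqrt{\alpha/\beta}$. Take $\cX$ and $(\lambda_x)$ from Proposition~\ref{prop:labels}, so that $|\cX|\ge c\log^{12/11}(\alpha/\beta)$. Define $\cF=\{f_z:z\in\FF^\cX\}$ by
\[
f_z(x)=(-1)^{z(x)}\bigl(1-3\beta(\lambda_x(z)-1)\bigr).
\]
Since $3\beta(M-1)\le\alpha-3\beta$, we have $1-\alpha\le|f_z(x)|\le1$. Every sign pattern occurs, so zero thresholds give $\vc(\cF,2-2\alpha)=|\cX|$. Values of opposite signs differ by at least $1$, so $d(\cF,\alpha,\beta)\ge1$.

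We record two facts about the values taken by $\cF$. Distinct values differ by more than $2\beta$, so a real number is within $\beta$ of at most one of them. Values of the same sign differ by at most $\alpha-3\beta$, so two values that are within $\beta$ of two $\alpha$-separated numbers have opposite signs.

Suppose that two points $x,y$ are shattered in the gapped sense. They are distinct because $2\beta<\alpha$. By the two facts, the prescribed values at $x$ determine one positive and one negative value of the class, and likewise at $y$. Hence there are labels $p_0,p_1,q_0,q_1\in[M]$ and vectors $z^{\sigma\tau}$, for $\sigma,\tau\in\FF$, with
\[
z^{\sigma\tau}(x)=\sigma,\qquad\lambda_x(z^{\sigma\tau})=p_\sigma,\qquad z^{\sigma\tau}(y)=\tau,\qquad\lambda_y(z^{\sigma\tau})=q_\tau.
\]
Summing \eqref{eq:split} over these four vectors gives, in $\FF$,
\[
1=\sum_{\sigma,\tau}\sigma\tau=\sum_{\sigma,\tau}\bigl(\varphi(p_\sigma)+\psi(q_\tau)\bigr)=0,
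\]
a contradiction. Thus $d(\cF,\alpha,\beta)=1$.

For general $D$, take $D$ disjoint copies of $\cX$, and all functions whose restriction to each copy lies in $\cF$. Every sign pattern occurs. A set shattered in the gapped sense contains at most one point from each copy, and a set with one point from each copy is shattered.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We will use the following calculation three times.

\begin{lemma}\label{lem:calc}
Let $n,d\ge1$ be integers and let $\theta,K\ge1$. If $2^{n/\theta}\le\sum_{i=0}^d\binom niK^i$, then $n\le\theta d\,(4+2\log(\theta K))$.
\end{lemma}
\begin{proof}
We may assume $n\ge d$, and then the sum is at most $(enK/d)^d$. So $w=n/(\theta d)$ satisfies $w\le\log(ew)+\log(\theta K)\le w/2+2+\log(\theta K)$.
\end{proof}

We also need to round values toward a threshold. If $w,s\in[-1,1]$, $\sigma\in\{-1,1\}$ and $\sigma(w-s)\ge\alpha/2$, define the \emph{label} of $w$ to be
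\begin{equation}\label{eq:round}
s+\sigma\Bigl(\frac\alpha2+\beta k\Bigr),\qquad\text{where } k=\Bigl\lfloor\frac{\sigma(w-s)-\alpha/2}{\beta}\Bigr\rfloor .
\end{equation}
The label lies in $[-1,1]$ and within $\beta$ of $w$. For fixed $s$, there are at most $3/\beta$ labels, and labels on opposite sides of $s$ differ by at least $\alpha$. Put $q=\lceil\alpha/\beta\rceil$. Grouping the labels by $k\bmod q$ partitions them into at most $q$ sets, each of which is $\alpha$-separated.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d=d(\cF,\alpha,\beta)$, which we may assume is finite. Suppose that $x_1,\dots,x_n$, with $n\ge1$, are shattered classically at scale $\alpha$, with thresholds $s_t$ and functions $f^\eps$. Let $y_t(\eps)$ be the label \eqref{eq:round} of $f^\eps(x_t)$ relative to $s_t$, and let $Y_t$ be the set of labels that occur at $t$. Two labels on opposite sides of $s_1$ show that $d\ge1$. We may therefore assume $n\ge8$.

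\paragraph{Counting boxes.} A \emph{box} is a set $T\subseteq[n]$ together with, for each $t\in T$, an unordered pair of labels in $Y_t$ that differ by at least $\alpha$. A set $G\subseteq\{-1,1\}^n$ \emph{realizes} the box if every choice of one label from each pair equals $(y_t(\eps))_{t\in T}$ for some $\eps\in G$. Every nonempty $G$ realizes the empty box, and every realized box has $|T|\le d$. Given sets $Z_t\subseteq Y_t$, let $\sh_Z(G)$ count the boxes realized by $G$ that use only labels from the sets $Z_t$. Then
\begin{equation}\label{eq:count}
\sh_Z(G)\le\sum_{i=0}^d\binom ni\Bigl(\max_t|Z_t|\Bigr)^{2i}.
\end{equation}
Write $G_{t,p}=\{\eps\in G:y_t(\eps)=p\}$. For every $\alpha$-separated set $P\subseteq Z_t$,
\begin{equation}\label{eq:branch}
\sh_Z(G)\ge\sum_{p\in P}\sh_Z(G_{t,p}).
\end{equation}
Indeed, a box realized by some $G_{t,p}$ does not involve $t$. If it is realized by $h\ge1$ of these sets, then $G$ realizes it and at least $\binom h2$ extensions of it to the coordinate $t$. Different boxes have different extensions, and $1+\binom h2\ge h$.

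Let $K=(40q)^2$. Call a label $p$ \emph{heavy} for $G$ at $t$ if $|G_{t,p}|\ge|G|/K$. Call a nonempty $G$ \emph{concentrated} if, for every $t$, at most $|G|/40$ of its elements have a label at $t$ that is not heavy.

\paragraph{Case 1: every concentrated set has size at most $N_1=2^{3n/4}$.} We show by induction on $|G|$ that $\sh_Y(G)\ge(|G|/N_1)^{1/2}$. This is clear if $|G|\le N_1$. Otherwise $G$ is not concentrated. By the partition after \eqref{eq:round}, there are $t$ and an $\alpha$-separated set $P\subseteq Y_t$ of non-heavy labels with $\sum_{p\in P}|G_{t,p}|\ge|G|/(40q)$. Since $|G_{t,p}|<|G|/K$ for $p\in P$,
\[
\sum_{p\in P}|G_{t,p}|^{1/2}\ge\frac{\sum_{p\in P}|G_{t,p}|}{(|G|/K)^{1/2}}\ge|G|^{1/2}.
\]
Now \eqref{eq:branch} completes the induction. For the whole cube we get $\sh_Y\ge2^{n/8}$. By \eqref{eq:count} and Lemma~\ref{lem:calc}, $n\le Cd\log(1/\beta)$.

\paragraph{Case 2: some concentrated set $G^\star$ has size greater than $2^{3n/4}$.} Let $Z_t$ be the set of heavy labels for $G^\star$ at $t$, so that $|Z_t|\le K$. Let $G^\circ$ consist of those $\eps\in G^\star$ for which $y_t(\eps)\notin Z_t$ on at most $n/20$ coordinates. By Markov's inequality, $|G^\circ|\ge|G^\star|/2$. Put $N_2=2^{n/2}$ and $\theta=\log(20K)$. We show by induction on $|G|$ that
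\begin{equation}\label{eq:case2}
\sh_Z(G)\ge(|G|/N_2)^{1/\theta}\qquad\text{for all }G\subseteq G^\circ.
\end{equation}
This is clear if $|G|\le N_2$, so assume $|G|>N_2$.

We claim that there is a coordinate $t$ such that, for each of the two signs $\sigma$, at least $|G|/20$ elements of $G$ have $\eps_t=\sigma$ and $y_t(\eps)\in Z_t$. If not, choose for each $t$ a sign $\sigma_t$ for which this fails. A uniform element of $G$ then has $\eps_t=\sigma_t$ on at most $n/20+n/20$ coordinates in expectation. Subadditivity of entropy and concavity of $H$ give $\log|G|\le nH(1/10)<n/2$, a contradiction.

At such a coordinate, choose the most frequent label of $Z_t$ on each side of $s_t$. These two labels differ by at least $\alpha$, and each is taken by at least $|G|/(20K)$ elements of $G$. By \eqref{eq:branch} and the induction hypothesis,
\[
\sh_Z(G)\ge2\Bigl(\frac{|G|}{20KN_2}\Bigr)^{1/\theta}=\Bigl(\frac{|G|}{N_2}\Bigr)^{1/\theta}.
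\]
This proves \eqref{eq:case2}. As $n\ge8$, it follows that $\sh_Z(G^\circ)\ge2^{(n/4-1)/\theta}\ge2^{n/(8\theta)}$. By \eqref{eq:count} and Lemma~\ref{lem:calc}, $n\le Cd\,\theta\log(8\theta K^2)\le Cd\log^2(\alpha/\beta)$.

Since $\log(\alpha/\beta)>1$, we have $\log(1/\beta)\le\log(1/\alpha)+\log^2(\alpha/\beta)$. So both cases give the stated bound.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:seq}}\label{app:seq}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
We adapt the induction used for sequential covers in \cite{RST15,JPR25}. Consider a tree of points $x_t(\eps)$ and thresholds $s_t(\eps)$ of depth $n$. Say that $\mathcal G\subseteq\cF$ \emph{realizes} a path $\eps$ if some $f\in\mathcal G$ satisfies $\eps_t(f(x_t(\eps))-s_t(\eps))\ge\alpha/2$ for all $t$. Give the empty class dimension $-1$, and put $L=3/\beta$. We claim that if $\dseq(\mathcal G,\alpha,\beta)\le d$, then $\mathcal G$ realizes at most
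\[
h(n,d)=\sum_{i=0}^d\binom niL^i
\]
paths. The cases $n=0$ and $d=-1$ are clear.

For the inductive step, label each $f\in\mathcal G$ with $|f(x_1)-s_1|\ge\alpha/2$ by \eqref{eq:round}, and let $\mathcal G_p$ be the set of functions with label $p$. Suppose that two labels $p,p'$ on opposite sides of $s_1$ both give classes of sequential gapped dimension at least $d$. Joining their shattered trees of depth $d$ under the root $x_1$, with prescribed values $p$ and $p'$, would give $\dseq(\mathcal G,\alpha,\beta)\ge d+1$. So on one side of $s_1$, every $\mathcal G_p$ has dimension at most $d-1$. At most $L\,h(n-1,d-1)$ realized paths begin on that side, and at most $h(n-1,d)$ begin on the other. These two numbers sum to $h(n,d)$, which proves the claim.

If the tree is shattered by $\cF$ and $d=\dseq(\cF,\alpha,\beta)$ is finite, then $2^n\le h(n,d)$. For $d=0$ this gives $n=0$. For $d\ge1$, Lemma~\ref{lem:calc} gives $n\le Cd\log(1/\beta)$.

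Finally, consider the class in Proposition~\ref{prop:onelog}. Constant-level trees show that $\sfat(\cF,\alpha)\ge\vc(\cF,1)$ and $\dseq(\cF,\alpha,\beta)\ge1$. In a gapped-shattered tree of depth two, the two paths with $\eps_1=1$ would be realized by the same function, because a prescribed value at the root determines the function. That function would be within $\beta$ of two $\alpha$-separated values at the next node, which is impossible. Hence $\dseq(\cF,\alpha,\beta)=1$.
\end{proof}

\end{document}
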